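# Threshold Auctions for Flexible Consumers with Costly Supply: A Sharp ln k / ln ln k Profit Gap

Claude

*Autonomous unpublished manuscript*

**Abstract—** Navabi and Nayyar studied consumers who each want one good from one of $k$ nested sets. When hazard rates are monotone in both valuation and flexibility, their optimal Bayesian auction is a threshold auction: it is deterministic, truthful in dominant strategies and ex post individually rational. We determine how much of this conclusion survives without the hazard rate condition. We keep their assumptions that types are independent, that flexibility cannot be over-reported, and that goods come from the reported set. When the seller pays for the goods it supplies, the worst-case ratio of the optimal profit to the best threshold profit is $(1+o(1))\ln k/\ln\ln k$. The lower bound uses two identically distributed consumers with log-concave valuations at every flexibility level, and a deterministic Bayesian mechanism. The upper bound holds for any number of consumers and any supply, and is achieved by sequential posted prices. When goods are free, the ratio of total revenues is at most 6. Even then, the rate $(1+o(1))\ln k/\ln\ln k$ is the worst-case gap between lotteries and thresholds in the revenue that one privately informed consumer adds to a market of consumers with known types.

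**Index Terms—** Profit maximization, flexible demand, threshold auctions, Bayesian incentive compatibility, lower bounds.

## I. Introduction

A seller of energy, spectrum or delivery slots often faces consumers who would be equally satisfied with any of several goods. The seller knows neither what a consumer is willing to pay nor how flexible it is. Navabi and Nayyar [1] modeled flexibility by nested sets of goods
$$\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots\subseteq\mathcal B_k,$$
where a consumer of level $b$ wants one good from $\mathcal B_b$. Extending Myerson's approach [3], they found a simple optimal auction. A consumer is served if its valuation exceeds a threshold, and it pays that threshold. The threshold depends on the other reports and does not increase with the consumer's own flexibility. They later extended the analysis to a seller who can purchase goods [2].

Both results rest on a hazard rate condition with two parts. Within each level, the hazard rate must be non-decreasing in the valuation. Across levels, it must increase with flexibility, so that more flexible consumers have stochastically lower valuations. The second part is a substantial restriction on the market.

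In this paper we ask what threshold auctions can guarantee without this condition. We retain the other modeling assumptions of [1] (see Section II) and call any deterministic, dominant-strategy, ex post individually rational mechanism a *threshold auction*. Let $\Gamma(k)$ be the worst-case ratio of the optimal Bayesian profit to the best threshold profit when goods may be costly. Our main result is
$$\Gamma(k)=(1+o(1))\,\frac{\ln k}{\ln\ln k}. \tag{1}$$
The lower bound holds even if the first part of the hazard rate condition is kept. Thus, with costly goods, the ordering across levels cannot be removed even at the price of a constant factor.

For free goods, the case treated in [1], we show that thresholds earn at least one sixth of the optimal revenue. Scarcity still creates opportunity costs, however. The rate (1) therefore reappears in the revenue that one consumer adds to a market whose other consumers have known types.

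### A. Examples of Costly Nested Supply

Consider the deadline example of [1], in which $\mathcal B_b$ contains the units of energy deliverable by time $b$. Early delivery costs more to procure. A fleet operator that charges its vehicles overnight may be both more patient and willing to pay more than a household that wants energy at once.

Similarly, a spectrum broker pays more to lease wide bands. A safety-critical sensor network can use a band of any width, and yet may value access more than a broadband user does. In both examples, valuations need not fall as flexibility rises.

### B. Comparison with Prior Literature

*1. Nested flexibility with one consumer:* With one consumer and no costs, the model is the FedEx problem of Fiat et al. [4]. They characterized the optimal mechanism and showed that it may need lotteries. Saxena et al. [5] showed that it may need $2^k-1$ menu options, and Devanur et al. [6] studied partially ordered goods. Chawla et al. [7] showed that deterministic prices are optimal in the FedEx problem if the consumer can buy repeatedly. These results concern revenue without costs.

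For profit with one consumer, a ratio of at most $k$ follows by pricing for the most profitable level. We know of no earlier sublinear bound, and of no earlier example in this model in which the ratio is unbounded.

*2. General unit-demand consumers:* With arbitrary correlated values, lotteries can beat prices by an unbounded factor already with four goods [8]. Constant-factor guarantees for revenue [9] and profit [10] are known when a consumer's values are independent across goods, which they are not here.

The closest lower bound involving costs is due to Chawla et al. [11, Theorem 3.2]. They give an $\Omega(m)$ profit gap between buy-many mechanisms and item prices for $m$ goods. Their consumer has different positive values for different goods, and its sets of interest are not nested. Our upper bound rules out a linear gap for flexible consumers.

*3. Techniques:* Our passage from one consumer to many uses the accounting of prophet inequalities [12], [13]. For free goods we also use the device, from [11, Theorem 3.3], of comparing with a mechanism that faces doubled costs. Using one consumer's type as a coin for another is a known idea; see [14]. One of our potential functions has the form of a classical bound on the extremum of a martingale; see [15]. The recursive market of Section IV and the random walk analysis of Section V are, to our knowledge, new.

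### C. Organization

Section II states the problem. Section III relates threshold auctions to pricing for one consumer. Sections IV and V give the lower and upper bounds in (1). Section VI treats free goods, and Section VII concludes. Longer proofs are in the appendices.

### D. Notations

We write $y^+=\max\{y,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural, and asymptotic statements refer to $k\to\infty$. A *price list* and a *cost vector* are both non-increasing vectors in $[0,\infty]^k$.

## II. Problem Formulation

The seller has a finite set $\mathcal M$ of goods, with $\emptyset\ne\mathcal B_1\subseteq\cdots\subseteq\mathcal B_k\subseteq\mathcal M$. Goods in $\mathcal B_j\setminus\mathcal B_{j-1}$ have *grade* $j$, where $\mathcal B_0=\emptyset$. Good $g$ has a cost $\kappa_g\ge0$, which the seller pays only if $g$ is allocated.

There are $N$ consumers. Consumer $i$ has a private type $\tau_i=(\theta_i,b_i)$ in a bounded Borel set $\mathcal T_i\subset[0,\infty)\times\{1,\dots,k\}$. Its value is $\theta_i$ for a good in $\mathcal B_{b_i}$ and zero for any other good. Its utility is its value minus its payment. Types are independent, and their distributions are common knowledge.

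The model of [1] is the case $\kappa\equiv0$. The model of [2] is obtained by adding $N$ costly goods of each grade to a free stock.

### A. The Mechanism

A mechanism maps reported types to a possibly random allocation and payments. Each good goes to at most one consumer, and each consumer receives at most one good. All mechanisms are measurable and have integrable payments.

Suppose that consumer $i$ reports $\tau$ and the others report truthfully. Let $Q_{ig}(\tau)$ be the probability that $i$ receives $g$. Let $X_i(\tau)=\sum_gQ_{ig}(\tau)$, and let $T_i(\tau)$ be its expected payment. The seller's profit is
$$\sum_i\mathbb E\Big[T_i(\tau_i)-\sum_g\kappa_gQ_{ig}(\tau_i)\Big].$$

### B. Key Assumptions

We adopt the first two assumptions of [1].

**Assumption 1.** A consumer that reports level $b$ can only be given a good in $\mathcal B_b$.

**Assumption 2.** A consumer of level $b$ can only report types of level at most $b$.

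We make no assumption on hazard rates.

### C. Incentive Compatibility and Individual Rationality

A mechanism is Bayesian incentive compatible (BIC) and individually rational (IR) if
$$\theta X_i(\tau)-T_i(\tau)\ \ge\ \max\{0,\ \theta X_i(\tau')-T_i(\tau')\} \tag{2}$$
for all $i$ and all $\tau=(\theta,b)$ and $\tau'=(\theta',b')$ in $\mathcal T_i$ with $b'\le b$. Let $\Pi^*$ be the supremum of profit over these mechanisms, with lotteries allowed.

A *threshold auction* is a deterministic mechanism in which, for every profile of the other reports, truthful reporting is optimal and gives non-negative utility. Let $\Pi^{\rm thr}$ be the supremum of profit over threshold auctions. We define
$$\Gamma(k)=\sup\ \Pi^*/\Pi^{\rm thr},$$
where the supremum is over all instances with at most $k$ levels and $\Pi^*>0$.

### D. Example

Consider one consumer and one good of each of three grades.

| Level | Probability | Valuation | Cost of this grade |
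|---|---|---|---|
| 1 | 0.49 | 51 | 50 |
| 2 | 0.50 | 1 | 0 |
| 3 | 0.01 | 100 | 0 |

No price list $p_1\ge p_2\ge p_3$ earns more than 1:

- If $p_3\le1$, the profit is at most $0.49+0.50+0.01$.
- If $1<p_3\le51$, it is at most $0.49+0.51$.
- If $p_3>51$, only level 3 can buy.

Now offer grade 1 at price 51 and grade 3 at price 50. Also offer a one-half chance of buying grade 2 at price 1. Level 3 gets utilities $49$, $49.5$ and $50$ from grades 1, 2 and 3, so it chooses grade 3. The profit is $0.49+0.25+0.50=1.24$. Section IV iterates this example.

## III. Characterization of Threshold Auctions

For a cost vector $c$ and a price list $p$, define
$$\pi_c(p;\theta,b)=(p_b-c_b)\,\mathbf 1\{c_b\le p_b\le\theta\},\qquad P_i(c)=\max_p\ \mathbb E\,\pi_c(p;\tau_i).$$
Here $\pi_c=0$ whenever the indicator vanishes. The maximum exists because price lists form a compact set, on which $\pi_c$ is bounded and upper semicontinuous. Replacing $p$ by $\max\{p,c\}$ does not change $\pi_c$, so some optimal list satisfies $p\ge c$.

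**Lemma 1.** *Fix a threshold auction, a consumer, and the other consumers' reports. There is a price list $p$ such that every served type $(\theta,b)$ pays at most $p_b$ and has $p_b\le\theta$. Every unserved type pays at most zero. Consequently $\Pi^{\rm thr}\le\sum_iP_i(c)$, where $c_j=\min_{g\in\mathcal B_j}\kappa_g$.*

*Proof.* Let $t_j$ be the infimum of the payments of served types of level at most $j$, with $\inf\emptyset=\infty$. Set $p_j=t_j^+$, which is non-increasing in $j$. A served type $(\theta,b)$ can imitate any served type of level at most $b$, so it pays exactly $t_b$. Individual rationality gives $p_b\le\theta$ and the claim about unserved types. The profit from the consumer is therefore at most $\pi_c(p;\theta,b)$. The list $p$ is independent of the consumer's own type, so the last claim follows by taking expectations. ∎

Conversely, guarantees for one consumer extend to the whole market. Below, $(T-\beta c_bX)^+$ is read as zero when $c_b=\infty$.

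**Lemma 2.** *Fix a BIC and IR mechanism with profit $\Pi$. Let $\alpha,\beta\ge1$ be such that, for every consumer $i$ and every cost vector $c$,*
$$\alpha P_i(c)\ \ge\ \mathbb E\big(T_i(\tau_i)-\beta c_{b_i}X_i(\tau_i)\big)^+. \tag{3}$$
*Suppose that $\beta=1$ or that all goods are free. Then some threshold auction that posts price lists to the consumers in turn earns at least $\Pi/(\alpha+\beta)$.*

*Proof.* See Appendix A. ∎

## IV. A Market in Which Thresholds Perform Poorly

### A. Blocks

We first build markets with one valuation per level. A *block* of length $n$ is a sequence of rows $(c_j,\rho_j,v_j,x_j,\omega_j)$, $j=1,\dots,n$. Level $j$ has cost $c_j$, valuation $v_j$ and weight $\omega_j$. The option intended for it is a probability $x_j$ of buying at price $\rho_j$. We require the following.

- **(B1)** $0\le c_j<\rho_j<v_j\le1$, $\ 0<x_j\le1$, $\ \omega_j>0$, and $c_1\ge\dots\ge c_n$.
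- **(B2)** $x_j(v_j-\rho_j)>x_l(v_j-\rho_l)$ whenever $l<j$.
- **(B3)** $\sum_j\omega_j(p_j-c_j)\mathbf 1\{c_j\le p_j\le v_j\}\le1$ for every non-increasing $p\in(-\infty,\infty]^n$.

The *gain* of the block is $\sum_j\omega_jx_j(\rho_j-c_j)$. The empty block has gain zero. Condition (B2) says that each level strictly prefers its own option. Condition (B3) says that price lists earn at most 1.

**Lemma 3.** *Suppose there are blocks of lengths $n,n'$ and gains $G,G'$. For any $0<a<1$ and $0<\varepsilon<\min\{a,1-a\}$, there is a block of length $n+n'+1$ with gain*
$$a+(1-a-\varepsilon)\,G+a(1-a)\,G'.$$

*Proof.* List the following rows in order.

1. *Upper copy.* Take the first block. Apply $y\mapsto a+\varepsilon y$ to each $c_j,\rho_j,v_j$, and multiply each weight by $(1-a-\varepsilon)/\varepsilon$.
2. *Lower copy.* Take the second block. Apply $y\mapsto\varepsilon y$ to each $c_j,\rho_j,v_j$. Multiply each weight by $a/\varepsilon$ and each $x_j$ by $1-a$.
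3. *Last row.* Append $(c,\rho,v,x,\omega)=(0,a,1,1,1)$.

Condition (B1) and the formula for the gain are immediate.

Condition (B2) is preserved within each copy. Valuations in the lower copy are at most $\varepsilon<a$, so they get negative utility from every upper option. The last level gets $1-a$ from its own option. It gets less from an upper option, because there $\rho>a$. It also gets less from a lower option, because there $x\le1-a$ and $\rho>0$.

For (B3), the upper copy contributes at most $1-a-\varepsilon$ and the lower copy at most $a$. Let $y$ be the last price, which is also the smallest.

- If $y\le\varepsilon$, the last row contributes at most $\varepsilon$.
- If $\varepsilon<y\le a+\varepsilon$, the last row contributes at most $a+\varepsilon$ and the lower copy contributes nothing.
- If $y>a+\varepsilon$, the last row contributes at most 1 and both copies contribute nothing.

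In each case the total is at most 1. ∎

Rationing the lower copy loses only $a^2G'$, while the new level pays $a$. The gain can therefore keep growing until it is of order $1/a$. The lower copy carries little weight, so we can save levels by making it much shorter than the upper copy.

**Lemma 4.** *For all sufficiently large $k$, some block of length at most $k$ has gain greater than $\ln k/(\ln\ln k+3)$.*

*Proof.* See Appendix B. ∎

### B. The Lower Bound

**Theorem 1.** *For all sufficiently large $k$, there is an instance with costly goods, at most $k$ levels and two i.i.d. consumers such that:*

1. *every level has positive probability, and given the level, the valuation has a positive log-concave density on $[0,2]$;*
2. *some deterministic, BIC and ex post IR mechanism earns more than*
$$\frac{\ln k}{\ln\ln k+3}\ \Pi^{\rm thr}.$$

*Proof.* See Appendix C. ∎

**Remark 1.** A log-concave density $f$ has a non-decreasing hazard rate, because $(1-F(\theta))/f(\theta)=\int_0^\infty f(\theta+y)/f(\theta)\,dy$ is non-increasing. The virtual valuation at zero is $-1/f(0)<0$. Hence the instance satisfies every distributional hypothesis of [1] and [2] except the ordering of hazard rates across levels.

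**Remark 2.** Theorem 1 does not depend on Assumption 2, since its mechanism remains BIC when over-reporting is allowed. The costs can also be made strictly decreasing, as in [2]. Adding $\eta(n+1-j)$ to $c_j$ preserves (B1)–(B3) for small $\eta>0$ and changes the gain continuously.

## V. A Matching Guarantee

Define
$$\alpha_k=5+\inf_{D\ge2}\left\{\frac{\ln k}{\ln D}+8\sqrt{1+D\ln k}\right\}. \tag{4}$$
We will show that every BIC and IR mechanism satisfies (3) with $\alpha=\alpha_k$ and $\beta=1$.

### A. Construction of the Prices

Fix a mechanism, a cost vector $c$ and a consumer, and drop the index $i$. Call a type $\tau=(\theta,b)$ *profitable* if $c_b<\infty$ and $T(\tau)>c_bX(\tau)$. By IR, a profitable type has $\theta>c_b$.

Let $\mathcal S$ be a finite non-empty set of profitable types. For $\tau=(\theta,b)\in\mathcal S$, define
$$r(\tau)=\frac{T(\tau)-c_bX(\tau)}{\theta-c_b},\qquad h(\tau)=r(\tau)+\frac1{\theta-c_b}\int_{c_b}^{\theta}H(b,s)\,ds, \tag{5}$$
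where
$$H(j,s)=\max\{h(\theta',b'):(\theta',b')\in\mathcal S,\ b'\le j,\ \theta'\le s\} \tag{6}$$
and $\max\emptyset=0$. The integral in (5) depends only on types with valuations below $\theta$. So $h$ is well defined by recursion on the valuation, and it is positive. Let $h^*=\max_{\mathcal S}h$.

**Lemma 5.** *There is a random price list $p$ such that, for every $\tau=(\theta,b)\in\mathcal S$,*
$$h^*\,\mathbb E\,\pi_c(p;\tau)\ge T(\tau)-c_bX(\tau).$$

*Proof.* Draw $z$ uniformly from $[0,h^*)$. Let $p_j=\min\{s:H(j,s)>z\}$, with $\min\emptyset=\infty$. This is non-increasing in $j$, and $h^*\Pr[p_j\le s]=H(j,s)$. Therefore
$$h^*\,\mathbb E\,\pi_c(p;\tau)=h^*\int_{c_b}^\theta\Pr[s<p_b\le\theta]\,ds=\int_{c_b}^\theta\big(H(b,\theta)-H(b,s)\big)\,ds.$$
Since $H(b,\theta)\ge h(\tau)$, equation (5) shows that this is at least $(\theta-c_b)r(\tau)$. ∎

### B. The Upper Bound

**Lemma 6.** *For every choice of $\mathcal S$, we have $h^*\le\alpha_k$.*

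*Proof.* See Appendix D. ∎

The idea is as follows. Recursion (5) expresses $h^*$ as the expected total reward of a random walk through nested intervals $[c_b,\theta)$. We split each reward at an *anchor*, chosen as the $1/D$ quantile of the costs in the interval.

The part below the anchor is at most the probability that the walk jumps below it. Each such jump divides the number of remaining costs by at least $D$, which gives the term $\ln k/\ln D$.

The part above the anchor is paid for by a bounded potential. This potential can rise when the anchor changes, which happens at most $D\ln k$ times. A second potential bounds the expected sum of the *squares* of these rises. This gives the square root in (4).

**Theorem 2.** *Under Assumptions 1 and 2, every BIC and IR mechanism satisfies (3) with $\alpha=\alpha_k$ and $\beta=1$. For any number of independent consumers and any goods and costs,*
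$$\Pi^*\le(\alpha_k+1)\,\Pi^{\rm thr},$$
*and sequential price lists suffice for this bound. Consequently,*
$$\Gamma(k)=\frac{\ln k}{\ln\ln k}\left(1+O\!\left(\frac{\ln\ln\ln k}{\ln\ln k}\right)\right).$$

*Proof.* For each profitable type $\tau=(\theta,b)$, consider the probability measures $\mu$ on price lists that satisfy
$$\alpha_k\int\pi_c(p;\tau)\,d\mu(p)\ge T(\tau)-c_bX(\tau).$$
These form a weakly closed set, because $\pi_c(\cdot\,;\tau)$ is bounded and upper semicontinuous. By Lemmas 5 and 6, any finitely many of these sets intersect. The probability measures on a compact metric space form a weakly compact set, so a single $\mu$ works for all profitable types.

Since $\pi_c\ge0$, integrating over the type gives (3). Lemma 2 then gives the bound on $\Pi^*$. For the last claim, take $D=\ln k/(\ln\ln k)^4$ in (4) and use Theorem 1. ∎

## VI. Markets with Free Goods

We now return to the setting of [1], where $\kappa\equiv0$ and profit equals revenue. Call a consumer *known* if its type set is a single point.

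**Theorem 3.** *Suppose that all goods are free and that Assumptions 1 and 2 hold.*

1. *For any independent type distributions, $\Pi^*\le6\,\Pi^{\rm thr}$.*
2. *Consider markets with at most $k$ levels in which all consumers but one are known. Let $\Pi_0$ be the optimal revenue from the known consumers alone. Over such markets with $\Pi^*>\Pi_0$,*
$$\sup\ \frac{\Pi^*-\Pi_0}{\Pi^{\rm thr}-\Pi_0}=(1+o(1))\,\frac{\ln k}{\ln\ln k}.$$

*Proof.* See Appendix E. ∎

We do not claim that the constant 6 is best possible.

## VII. Conclusion

We determined the worst-case performance of threshold auctions for flexible consumers with costly supply, including the leading constant. Without an ordering of hazard rates across levels, they can lose a factor $(1+o(1))\ln k/\ln\ln k$ of the optimal profit. Sequential price lists never lose more. For free goods, the loss in total revenue is bounded, while the loss in the revenue added by one consumer is not.

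We have not determined the second-order term of $\Gamma(k)$, or the best constant for total revenue with free goods and many consumers.

## Appendix A: Proof of Lemma 2

Let $\rho_i=T_i/X_i$ where $X_i>0$, and let $\rho_i=0$ otherwise. By IR, $\rho_i\le\theta_i$, and $T_i\le0$ wherever $X_i=0$. Define
$$R_g=\sum_i\mathbb E\big[Q_{ig}(\rho_i-\kappa_g)^+\big],\qquad \lambda_g=\frac{R_g}{\alpha+\beta}.$$
Then $\Pi\le\sum_gR_g$. Feasibility gives $\sum_i\mathbb E\,Q_{ig}\le1$ for every $g$.

For a set $\mathcal U$ of goods, define the cost vector
$$c_j(\mathcal U)=\min_{g\in\mathcal U\cap\mathcal B_j}(\kappa_g+\lambda_g),$$
with $\min\emptyset=\infty$.

Visit the consumers in a fixed order. Let $\mathcal U_i$ be the set of goods unsold when $i$ is reached. Post a list $p\ge c(\mathcal U_i)$ that attains $P_i(c(\mathcal U_i))$. If the report $(\theta,b)$ has $\theta\ge p_b$, charge $p_b$ and supply a good that attains $c_b(\mathcal U_i)$. Break all ties by fixed rules.

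The list does not depend on $i$'s own report, and reporting a lower level cannot lower the price. So this is a threshold auction.

A sale of $g$ yields profit $\lambda_g+(p_b-c_b(\mathcal U_i))$. Since $\mathcal U_i$ is independent of $\tau_i$, the expected profit is
$$\sum_g\lambda_g\Pr[g\text{ is sold}]+\sum_i\mathbb E\,P_i(c(\mathcal U_i)). \tag{7}$$

Suppose that $g\in\mathcal U$ and $Q_{ig}(\theta,b)>0$. Then $g\in\mathcal B_b$ by Assumption 1. Hence $\beta c_b(\mathcal U)\le\kappa_g+\beta\lambda_g$, where we use that $\beta=1$ or $\kappa_g=0$. For every type it follows that
$$\big(T_i-\beta c_b(\mathcal U)X_i\big)^+\ge\sum_{g\in\mathcal U}Q_{ig}\,(\rho_i-\kappa_g-\beta\lambda_g)^+.$$

Let $A_{ig}=\mathbb E[Q_{ig}(\rho_i-\kappa_g-\beta\lambda_g)^+]\ge0$. By (3), we have $\alpha P_i(c(\mathcal U))\ge\sum_{g\in\mathcal U}A_{ig}$. Moreover,
$$\sum_iA_{ig}\ge R_g-\beta\lambda_g=\alpha\lambda_g.$$
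A good that is never sold belongs to every $\mathcal U_i$. So the second sum in (7) is at least $\sum_g\lambda_g\Pr[g\text{ is never sold}]$. The total is at least $\sum_g\lambda_g\ge\Pi/(\alpha+\beta)$. ∎

## Appendix B: Proof of Lemma 4

For integers $n,d\ge0$, let $S(n,d)=\sum_{i=1}^d\binom ni$. Let $\gamma(n,d)$ be the supremum of the gains of blocks of length at most $S(n,d)$. For $n,d\ge1$, Pascal's identity gives
$$S(n,d)=S(n-1,d)+S(n-1,d-1)+1.$$
Fix $a\in(0,1)$. Lemma 3, with $\varepsilon\to0$, gives
$$\gamma(n,d)\ge a+(1-a)\gamma(n-1,d)+a(1-a)\gamma(n-1,d-1). \tag{8}$$

Let $Y_n$ be binomial with parameters $n$ and $a$, and let $\psi(n,d)=\mathbb E\min\{Y_n,d\}$. Conditioning on the first trial gives
$$\psi(n,d)=a+(1-a)\psi(n-1,d)+a\,\psi(n-1,d-1).$$

We claim that $\gamma(n,d)\ge(1-a)^d\psi(n,d)$. This is trivial if $n=0$ or $d=0$. Otherwise, (8) and induction on $n$ give
$$\gamma(n,d)\ge a+(1-a)^d\big[(1-a)\psi(n-1,d)+a\,\psi(n-1,d-1)\big]\ge(1-a)^d\psi(n,d).$$

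Now write $L=\ln k$ and $\ell=\ln L$, and choose
$$d=\Big\lfloor\frac L{1+\ell}\Big\rfloor,\qquad q=\lceil\ell\rceil,\qquad n=d^2q,\qquad a=\frac1{dq}.$$
Since $dq\le L$, the length satisfies
$$S(n,d)\le(en/d)^d\le(eL)^d\le k.$$

The variable $Y_n$ has mean $d$ and variance at most $d$. Hence
$$\psi(n,d)=d-\tfrac12\mathbb E|Y_n-d|\ge d-\tfrac12\sqrt d.$$
Also $(1-a)^d\ge1-1/q\ge1-1/\ell$. Therefore
$$\gamma(n,d)\ge\Big(1-\frac1\ell\Big)\Big(d-\frac{\sqrt d}2\Big)=\frac{L}{\ell+2+o(1)}.$$
This exceeds $L/(\ell+3)$ for large $k$. ∎

## Appendix C: Proof of Theorem 1

Take the block of Lemma 4. Let $G$ be its gain, and let $\Omega=\sum_j\omega_j$. Provide two goods of each grade $j$, each with cost $c_j$.

Each consumer has level $j$ with probability $\omega_j/\Omega$. Given level $j$, its valuation has density proportional to $e^{-\Lambda|\theta-v_j|}$ on $[0,2]$. This density is positive and log-concave, and it concentrates at $v_j$ as $\Lambda\to\infty$. Let $F(\cdot\mid j)$ be its distribution function.

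*Threshold auctions.* Fix $\delta>0$ and a price list $p$, and let $p'_j=(p_j-\delta)^+$. If $\theta\le v_j+\delta$, then
$$\pi_c(p;\theta,j)\le\pi_c(p';v_j,j)+\delta.$$
In all cases $\pi_c\le2$. By (B3),
$$P_i(c)\le\frac1\Omega+\delta+2\Pr[\theta_i>v_{b_i}+\delta].$$
Thus $\limsup_{\Lambda\to\infty}P_i(c)\le1/\Omega$. Lemma 1 gives $\limsup_{\Lambda\to\infty}\Pi^{\rm thr}\le2/\Omega$.

*A deterministic Bayesian mechanism.* Set $x_0=\rho_0=0$. Assign to a report $(\theta,b)$ the smallest index $l\in\{0,\dots,b\}$ that maximizes $x_l(\theta-\rho_l)$. Let $(\theta',b')$ be the other consumer's report. If $l\ge1$ and $F(\theta'\mid b')\le x_l$, supply a good of grade $l$ and charge $\rho_l$. Otherwise supply nothing and charge nothing.

This is feasible because there are two goods of each grade. It is ex post IR because $l\ge1$ implies $\theta>\rho_l$.

If the other consumer is truthful, $F(\theta'\mid b')$ is uniform on $[0,1]$. A type $(\theta,b)$ then gets expected utility $x_l(\theta-\rho_l)$ from any index $l\le b$, and a truthful report selects the best of these. An index $l>b$ would sell it a worthless good at a positive price. So the mechanism is BIC, with or without Assumption 2.

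Every sale is profitable by (B1). By (B1) and (B2), all valuations near $v_j$ at level $j$ are assigned index $j$. The limit inferior of the profit as $\Lambda\to\infty$ is therefore at least $2G/\Omega$. Since $G>\ln k/(\ln\ln k+3)$, any sufficiently large $\Lambda$ proves the theorem. ∎

## Appendix D: Proof of Lemma 6

Fix $D\ge2$.

*Step 1: A random walk.* Let $\tau_1$ maximize $h$ over $\mathcal S$. In this appendix, subscripts on types denote steps of the walk. Given $\tau_n=(\theta_n,b_n)$, draw $s_n$ uniformly from
$$J_n=[c_{b_n},\theta_n).$$
If $H(b_n,s_n)=0$, stop. Otherwise, let $\tau_{n+1}$ attain the maximum that defines $H(b_n,s_n)$ in (6), with ties broken by a fixed rule.

Then $b_{n+1}\le b_n$ and $\theta_{n+1}\le s_n<\theta_n$. So the intervals $J_n$ are nested, and the number $\nu$ of steps is at most $|\mathcal S|$. Iterating (5) gives
$$h^*=\mathbb E\sum_{n=1}^\nu r(\tau_n). \tag{9}$$

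*Step 2: Phases and anchors.* Let the *count* of an interval be the number of distinct values among $c_1,\dots,c_k$ that it contains. Every $J_n$ has count between 1 and $k$.

We divide the walk into phases. If a phase starts with count $C$, its *anchor* is the $\lceil C/D\rceil$-th smallest cost value in the starting interval. The phase lasts as long as the current interval contains the anchor. Let $a_n\in J_n$ be the anchor at step $n$. It is determined by $\tau_1,\dots,\tau_n$.

The first interval of the next phase lies entirely below or entirely above the old anchor. If it lies below, its count is less than $C/D$. If it lies above, its count is at most $(1-1/D)C$. Since $D\ge2$, the count shrinks by a factor of $1-1/D$ or better in both cases. Hence the number of phases is at most
$$K=1+D\ln k.$$

If $s_n<a_n$, then either the walk stops or a new phase starts below the anchor. So on every path,
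$$\sum_{n=1}^\nu\mathbf 1\{s_n<a_n\}\le1+\frac{\ln k}{\ln D}. \tag{10}$$

Let
$$\sigma_n=\frac{\big(T(\tau_n)-a_nX(\tau_n)\big)^+}{\theta_n-a_n}.$$
Since $X\le1$ and $c_{b_n}\le a_n<\theta_n$,
$$r(\tau_n)\le\frac{a_n-c_{b_n}}{\theta_n-c_{b_n}}+\sigma_n.$$
The first term on the right is the conditional probability that $s_n<a_n$. By (9) and (10),
$$h^*\le1+\frac{\ln k}{\ln D}+\mathbb E\sum_{n=1}^\nu\sigma_n. \tag{11}$$
It remains to show that $\mathbb E\sum_n\sigma_n\le4+8\sqrt K$.

*Step 3: Potentials.* For real $w$, let
$$u_j(w)=\max\Big(\{0\}\cup\{wX(\tau')-T(\tau'):\tau'=(\theta',b')\in\mathcal S,\ b'\le j\}\Big).$$
By (2), every $\tau=(\theta,b)\in\mathcal S$ satisfies
$$u_b(w)\ge wX(\tau)-T(\tau)\ \text{ for all }w,\qquad\text{with equality at }w=\theta. \tag{12}$$
Define
$$V(j,s)=\inf_{w>s}\frac{u_j(w)}{w-s},\qquad Y_a(j,s)=\inf_{\substack{w>a\\ w\ge2s-a}}\frac{u_j(w)}{w-a},\qquad Z_a=\min\{V,Y_a\}.$$
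All three are non-negative and non-decreasing in both $j$ and $s$. Letting $w\to\infty$ shows that $V\le1$.

Fix $\tau=(\theta,b)\in\mathcal S$ and $a\in[c_b,\theta)$, and abbreviate $X=X(\tau)$ and $T=T(\tau)$. Put
$$m=\frac{a+\theta}2,\qquad\sigma=\frac{(T-aX)^+}{\theta-a},$$
$$W=\min\{V(b,\theta),\,Y_a(b,m)\},\qquad\Delta=V(b,\theta)-W.$$
The infimum that defines $Y_a(b,m)$ is over $w\ge\theta$. For $s$ uniform on $[c_b,\theta)$, we have
$$\Pr[s\le a+\eta(\theta-a)]\ge\eta\qquad(0\le\eta\le1). \tag{13}$$
We claim that
$$Z_a(b,\theta)-\frac\sigma2\ \ge\ W\ \ge\ Z_a(b,m), \tag{14}$$
$$\mathbb E\big[V(b,\theta)-V(b,s)\big]\ \ge\ \frac{\Delta^2}4. \tag{15}$$

*Proof of (14).* Monotonicity gives the second inequality. It also gives the first when $\sigma=0$. Suppose that $\sigma>0$. Then (12) reads
$$u_b(w)\ge X(w-a)-\sigma(\theta-a),$$
with equality at $w=\theta$. Taking $w=\theta$ gives $W\le Y_a(b,m)\le X-\sigma$. Taking $w\ge2\theta-a$ gives $Y_a(b,\theta)\ge X-\sigma/2$. Finally, IR and (12) give $u_b(w)\ge X(w-\theta)$, so $V(b,\theta)\ge X$. Thus $Z_a(b,\theta)\ge X-\sigma/2\ge W+\sigma/2$.

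*Proof of (15).* The difference inside the expectation is always non-negative, so we may assume that $\Delta>0$. Then $W=Y_a(b,m)\le1-\Delta$. Suppose that $s\le a+\frac\Delta2(\theta-a)$. Every $w\ge\theta$ then satisfies $w-s\ge(1-\frac\Delta2)(w-a)>0$. Hence
$$V(b,s)\le\frac W{1-\Delta/2}\le W+\frac\Delta2=V(b,\theta)-\frac\Delta2.$$
By (13), this happens with probability at least $\Delta/2$.

*Step 4: Summing along the walk.* Let $m_n,W_n,\Delta_n$ be the quantities of Step 3 for the pair $(\tau_n,a_n)$. Put
$$V_n=V(b_n,\theta_n),\qquad Z_n=Z_{a_n}(b_n,\theta_n),\qquad V_{\nu+1}=Z_{\nu+1}=0.$$
By monotonicity, $V_{n+1}\le V(b_n,s_n)\le V_n$. Summing (15) therefore gives
$$\mathbb E\sum_{n=1}^\nu\Delta_n^2\le4V_1\le4. \tag{16}$$

Let $\xi_n=\frac{\sigma_n}2\mathbf 1\{s_n\le m_n\}$. By (13),
$$\mathbb E\sum_n\sigma_n\le4\,\mathbb E\sum_n\xi_n. \tag{17}$$

Suppose first that step $n$ is not the last of its phase. Then $a_{n+1}=a_n$, and monotonicity and (14) give
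$$Z_{n+1}\le Z_{a_n}(b_n,s_n)\le Z_n-\xi_n.$$
Suppose instead that step $n$ is the last of its phase, which includes the case $n=\nu$. Then (14) gives
$$Z_{n+1}\le V_n=W_n+\Delta_n\le Z_n-\xi_n+\Delta_n.$$

At most $K$ steps are of the second kind, and $Z_1\le1$. Summing and applying the Cauchy–Schwarz inequality, we get on every path
$$\sum_{n=1}^\nu\xi_n\le1+\Big(K\sum_{n=1}^\nu\Delta_n^2\Big)^{1/2}.$$
By Jensen's inequality and (16), the expectation is at most $1+2\sqrt K$. By (17), $\mathbb E\sum_n\sigma_n\le4+8\sqrt K$. Substituting in (11) and taking the infimum over $D$ proves the lemma. ∎

## Appendix E: Proof of Theorem 3

*Part 1.* By Lemma 2, it suffices to prove (3) with $\alpha=4$ and $\beta=2$. Fix a consumer and a cost vector $c$. Let $u_j(w)$ be the supremum of $(wX(\tau')-T(\tau'))^+$ over all types $\tau'$ of level at most $j$, or zero if there are none. Then (12) holds for every type.

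Draw $z$ uniformly from $[0,1]$ and set
$$p_j=\tfrac12\sup\big(\{0\}\cup\{w\ge0:u_j(w)\le zw\}\big).$$
This is a price list, because $u_j$ is non-decreasing in $j$.

Consider a type $(\theta,b)$ with $T>0$ and $c_b<\infty$. Other types contribute zero to the right side of (3). Let $\sigma=T/\theta$, which lies in $(0,X]$ by IR.

With probability $\sigma/2$, we have $X-\sigma\le z<X-\sigma/2$. In that event $u_b(\theta)=(X-\sigma)\theta\le z\theta$. Also $u_b(w)\ge(X-\sigma/2)w>zw$ for all $w\ge2\theta$. Thus $\theta/2\le p_b\le\theta$, and
$$\mathbb E\,\pi_c(p;\theta,b)\ge\frac\sigma2\Big(\frac\theta2-c_b\Big)^+=\frac{(T-2\sigma c_b)^+}4\ge\frac{(T-2c_bX)^+}4.$$
Integrating over the type proves (3).

*Part 2.* The number $\Pi_0$ is the largest total valuation of known consumers who can be served together. Let $\Pi_0-c_j$ be the same maximum when some good of $\mathcal B_j$ must be left unassigned. Then $c$ is a finite cost vector. Let $X$, $T$ and $P$ refer to the remaining consumer.

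In an IR mechanism, the known consumers pay in expectation at most the value they receive. Its revenue is therefore at most $\Pi_0+\mathbb E[T-c_bX]$. Theorem 2 gives
$$\Pi^*-\Pi_0\le\alpha_kP(c).$$

For a threshold auction, the same bound and the price list of Lemma 1 give revenue at most $\Pi_0+P(c)$. This amount is attained as follows. Post an optimal list $p\ge c$. If the consumer buys at level $b$, give it the good left over by an assignment of value $\Pi_0-c_b$. Otherwise use an assignment of value $\Pi_0$. Charge each served known consumer its valuation. Thus $\Pi^{\rm thr}-\Pi_0=P(c)$, and the ratio is at most $\alpha_k$.

For the lower bound, take the block and the type distribution of Appendix C. For each $j$, provide one free good of grade $j$ and one known consumer of type $(c_j,j)$. Reserving a good of $\mathcal B_j$ displaces at least one of the first $j$ known consumers, and displacing the $j$-th is enough. So the opportunity costs are exactly the costs $c_j$ of the block.

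Offer the remaining consumer the options of Appendix C, resolving the lotteries with the seller's own coin. Sell every leftover good of grade $j$ to known consumer $j$ at price $c_j$. The estimates of Appendix C give
$$\liminf_{\Lambda\to\infty}(\Pi^*-\Pi_0)\ge\frac G\Omega,\qquad\limsup_{\Lambda\to\infty}P(c)\le\frac1\Omega.$$
Lemma 4 completes the proof. ∎
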